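# The Price of Dimension in Online Sparse Linear Regression with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression, a learner sees only $k'$ of the $d$ features of each example and competes with the best $k$-sparse linear predictor. For i.i.d. examples in the unit ball with compatibility constant $\phi_0$, Ito et al. gave a polynomial-time algorithm whose regret is $O(\sqrt{dT})$ plus a polynomial of high degree in $d$. We determine how the regret in their model must grow with $d$, both with and without a limit on computation. Let $\kappa=k/\phi_0^2$ and $m=k'-k+1$. For every $k'\ge k$, we obtain regret $\tilde O(\kappa d/m+\kappa^2)$ in polynomial time, and $\tilde O(d/m+\mathrm{poly}(\kappa))$ in time exponential in $k$. No algorithm can avoid the term $d/m$. Unless $\mathbf{NP}=\mathbf{RP}$, no polynomial-time algorithm with $k'=O(k)$ can reduce either exponent in the product $\kappa d$.

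## 1 Introduction

A predictor often has to answer before it can afford to measure everything, as when each feature is a laboratory test. Kale [10] modeled this situation as *online sparse regression*. In each of $T$ rounds, the learner selects $k'$ out of $d$ features, predicts a label from them, and then sees the label. Its regret is measured against the best linear predictor with $k$ nonzero weights. Foster et al. [6] proved that sublinear regret is computationally intractable in general. Ito et al. [9] showed that it becomes tractable when the examples are i.i.d., the labels follow a sparse linear model, and the features satisfy the compatibility condition.

Li et al. [13] have since obtained much better bounds under compatibility. Even these grow quadratically with $d$, and they multiply the dimension by at least the square of the condition parameter $\kappa=k/\phi_0^2$. We ask how much of this cost is necessary.

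Table 1: Regret under compatibility. Here $D=d/(k'-k+1)$, $\Lambda=\Theta(\log 2dT)$, and $w_{\min}$ is the smallest magnitude of a nonzero true weight.

| Result | Budget | Regret | Time |
|---|---|---|---|
| [9, Theorem 7] | $k'\ge k$ | $\sqrt{dT}+\mathrm{poly}(\kappa,d/k',1/w_{\min})$ | polynomial |
| [13] | $k'=k$ | $\sqrt T+\kappa^4(d/k)^2w_{\min}^{-2}\Lambda^2$ | polynomial |
| [13] | $k'\ge k+3$ | $\kappa^2D(D+\log T)\Lambda$ | polynomial |
| **Theorem 3** | $k'\ge k$ | $(\kappa D\log 2k+\kappa^2\min\{k,\Lambda\})\Lambda$ | polynomial |
| **Theorem 7** | $k'\ge k$ | $(D\log 2\kappa+\mathrm{poly}(\kappa))\Lambda$ | polynomial $+\,(2\kappa)^{O(k)}$ |

**Our contributions.** We work in the model of [9] and prove the following.

- Algorithm 1 runs in polynomial time and has regret $\tilde O(\kappa D+\kappa^2)$. It needs no extra observation. Its bound is logarithmic in $T$, nearly linear in $d$, and free of $w_{\min}$.
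- Algorithm 2 has regret $\tilde O(D+\mathrm{poly}(\kappa))$, so dimension and conditioning are paid for separately. It uses an exhaustive search whose size does not depend on $d$.
- Every algorithm has regret $\Omega(D)$, even without noise (Theorem 2).
- For $k'=O(k)$, no polynomial-time algorithm has regret $\tilde O(d\kappa^{1-\epsilon}+d^{1-\epsilon}\mathrm{poly}(\kappa))$ unless $\mathbf{NP}=\mathbf{RP}$, even with an additional factor $\mathrm{poly}(k)$ (Theorem 1).

In high dimension, then, the minimax regret is $\tilde\Theta(D)$, and efficient algorithms pay essentially an extra factor $\kappa$. We do not claim that the dimension-free terms are optimal, and the hardness result does not determine polynomial factors in $k$.

**Overview of our techniques.** Algorithm 1 halves the $\ell_1$ error $r$ of an estimate in each stage. This requires gradients that are accurate to $\gamma\approx r/\kappa$ in every coordinate, for which uniform sampling takes about $D/\gamma^2$ rounds. The second moments of the features sum to at most one, however, and sampling in proportion to them takes only $1/\gamma^2+D/\gamma$ rounds. Each round costs $O(r^2)$, because we make room for exploration by dropping only features with small weights. A stage therefore costs about $\kappa^2+\kappa Dr$.

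Algorithm 2 bypasses the early stages, where $\kappa Dr$ is large. It spends about $D/\varepsilon$ rounds to find $k/\varepsilon^2$ features that support a predictor with excess loss $O(\varepsilon)$. A search over these features either frees an observation for further screening or certifies that the whole support has been found.

For hardness, we attach to a set cover instance a hidden feature that is rarely nonzero. This feature gives the instance a finite $\kappa$. Until the learner sees it take a nonzero value, the learner's view can be simulated without knowing a cover.

**Related work.** The closest results are [9] and [13]. The latter assumes $\|\mathbf x\|_\infty\le1$, $\|\mathbf w^*\|_1\le 1$ and Gaussian noise, and does not need i.i.d. features. Its rows in Table 1 thus concern a different class of inputs, and our bounds rely on the Euclidean normalization of [9]. Kale et al. [11] obtain polylogarithmic regret, cubic in $d$, under RIP with extra observations. Cao et al. [2] give upper and lower bounds of order $\sqrt T$ without regularity assumptions. Zhang et al. [15] prove a computational gap involving the restricted eigenvalue for batch regression with full observation. Their gap concerns the effect of label noise, whereas ours holds without noise and multiplies $d$.

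Several of our tools are borrowed. Restarting on shrinking $\ell_1$ balls follows Agarwal et al. [1]. Our gradient estimates and multiplicative updates follow [3, 8], and sampling by estimated second moments is due to Kukliansky and Shamir [12]. Murata and Suzuki [14] use sparse iterates to observe residuals exactly. Our reduction builds on that of [6].

## 2 Problem setting

**Online sparse linear regression.** Let $1\le k\le k'\le d$. The examples satisfy $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$ and $|y_t|\le1$, where $\|\cdot\|$ is the Euclidean norm. In round $t$, the learner picks $S_t\subseteq[d]$ with $|S_t|\le k'$, sees $x_{ti}$ for $i\in S_t$, outputs $\hat y_t$, and then sees $y_t$. We write $\mathbf w_S$ for $\mathbf w$ with its entries outside $S$ set to zero. As in [9], we assume the following.

**Assumption (1)** The $\mathbf x_t$ are i.i.d., and $y_t=\mathbf w^{*\top}\mathbf x_t+\xi_t$ with $\|\mathbf w^*\|\le1$. The noise $\xi_t$ is i.i.d., has mean zero, and is independent of the features.

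**Assumption (2)** The support $S^*$ of $\mathbf w^*$ has at most $k$ elements.

**Regret.** Let $\ell_t(\mathbf w)=(\mathbf w^\top\mathbf x_t-y_t)^2$ and $V=\mathbf E[\mathbf x_t\mathbf x_t^\top]$. Since $\operatorname{tr}V\le1$, the excess loss satisfies
$$\mathcal E(\mathbf w):=\mathbf E[\ell_t(\mathbf w)-\ell_t(\mathbf w^*)]=(\mathbf w-\mathbf w^*)^\top V(\mathbf w-\mathbf w^*)\le\|\mathbf w-\mathbf w^*\|^2.\tag{1}$$
The expected regret against any fixed vector is therefore at most
$$R_T:=\mathbf E\sum_{t=1}^T\big((\hat y_t-y_t)^2-\ell_t(\mathbf w^*)\big).$$
Each round contributes a nonnegative amount to $R_T$. Our algorithms predict linearly with weights in the unit ball, so each round contributes at most $4$. Our lower bounds allow arbitrary predictions. Throughout,
$$m=k'-k+1,\qquad D=d/m\ge1,\qquad \Lambda=3\ln(2dT),\qquad\delta=e^{-\Lambda}.$$

## 3 The assumption on features

We use condition (b) of [9].

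**(b) Compatibility:** $\|\Delta_{S^*}\|_1^2\le\kappa\,\Delta^\top V\Delta$ whenever $\|\Delta_{(S^*)^c}\|_1\le2\|\Delta_{S^*}\|_1$, where $\kappa=k/\phi_0^2$.

Decreasing $\phi_0$ preserves (b), so we take $\phi_0\le1$, that is, $\kappa\ge k$. Condition (a) of [9], namely $V\succeq\sigma_d^2I$ with $\sigma_d>0$, implies (b) with $\phi_0=\sigma_d$. Our upper bounds therefore cover that case too.

An *instance* is a distribution satisfying (1), (2) and (b). Our algorithms are given $k$ and $\kappa$, as is Algorithm 3 of [9]. They are also given $T$. An unknown horizon costs only a constant factor, by restarting with horizons $(2d)^{2^i}$ for $i=0,1,\dots$.

**Hardness results.** The next two theorems are proved in Appendix A.

**Theorem 1.** *Fix integers $\alpha\ge5$, $\beta\ge2$ and $c\ge1$, and suppose $\mathbf{NP}\ne\mathbf{RP}$. Consider a randomized algorithm that observes at most $ck$ features per round and runs in $\mathrm{poly}(d,\kappa,T)$ time. For infinitely many $n$, there is a noiseless instance with $k\le n+1$, $\kappa=n^\alpha$ and $d=n^\beta$, and a horizon $T\le\kappa d$, for which*
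$$R_T=\Omega(\kappa d/n^{10}).$$
*In particular, for no constants $C\ge1$ and $\epsilon\in(0,1)$ does the algorithm guarantee*
$$R_T=O\big((k\Lambda)^C(d\kappa^{1-\epsilon}+d^{1-\epsilon}\kappa^C)\big).$$

**Theorem 2.** *Let $d\ge5k'$. For every algorithm, there is a noiseless instance with $\kappa=2k^2$ on which $R_T\ge\frac1{40}\min\{D,\,T/k^2\}$.*

## 4 A polynomial-time algorithm without extra observations

Algorithm 1 maintains an estimate $\mathbf u$, a radius $r$, and a set $A$ of confirmed features. The intended invariant is
$$\|\mathbf u-\mathbf w^*\|_1\le r,\qquad A\subseteq S^*.\tag{2}$$

It also uses the online Newton step (ONS) on the features in $A$. On any sequence of at most $T$ of our examples, ONS runs in polynomial time, keeps its weights in the unit ball of $\mathbb R^A$, and has regret $O(|A|\log 2T)$ against every vector in that ball [7]. We restart ONS whenever $A$ changes.

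---

**Algorithm 1**

**Input:** an estimate $\mathbf u$, a radius $r$, and a threshold $\theta\in[0,1]$.

Set $A=\emptyset$ and repeat the following stage until round $T$.

1. Add to $A$ every $i$ with $|u_i|>r$, stopping if $|A|$ reaches $k$. If $|A|=k$, observe $A$ and predict by ONS in all remaining rounds.
2. Let $W$ consist of $A$ and the $\max\{0,k-2-|A|\}$ indices outside $A$ with the largest $|u_i|$. Set $\mathbf a=\mathbf u_W$.
3. Compute a new estimate $\mathbf u'$ as described below. In every round of this step, observe $W$. Predict with $\mathbf a/\max\{1,\|\mathbf a\|\}$ if $r>\theta$, and by ONS otherwise.
4. Replace $(\mathbf u,r)$ by $(\mathbf u',r/2)$.

---

Step 3 approximately minimizes $F(\mathbf w)=\mathcal E(\mathbf w)+\lambda\|\mathbf w\|_1$ within $\ell_1$ distance $\rho=4r$ of $\mathbf a$. Its parameters are
$$G=2+2\rho,\quad\lambda=\frac{\rho}{16\kappa},\quad\gamma=\frac{\rho}{2^{14}\kappa G},\quad B=1+\gamma D,\quad\eta=\frac{\gamma}{10B},\quad n=\Big\lceil\frac{\Lambda}{\eta\gamma}\Big\rceil.$$

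**Computing the sampling probabilities.** Split $[d]$ into $\lceil D\rceil$ blocks of at most $m$ features, and observe each block for $\lceil4\Lambda/\gamma\rceil$ rounds. This fits the budget because $|W|\le k-1$. Let $b_j$ be $\gamma$ plus the empirical mean of $x_j^2$, and put
$$q_j=\min\Big\{1,\ \frac{mb_j}{\sum_ib_i}\Big\}.$$

In each of the next $n$ rounds, we draw and observe a fresh set $J$ with $|J|\le m$ and $\mathrm{Prob}[j\in J]=q_j$. Systematic sampling achieves this: lay intervals of lengths $q_j$ end to end in $[0,m)$, and take those that meet $U+\mathbb Z$ for a uniform $U\in[0,1)$. Define $\tilde x_j=x_j\mathbf 1[j\in J]/q_j$. Below we index these rounds by $t=1,\dots,n$.

**Computing $\mathbf u'$ when $|A|\le k-2$.** Here one more feature can be observed. Keep weights $\omega_t$ on the $2d$ vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_d$, starting from $\omega_1\equiv1$. In round $t$, draw one of these vectors, $\tilde{\mathbf e}_t$, with probability proportional to $\omega_t$ and independently of $J$, and observe the corresponding feature. Let $\bar{\mathbf e}_t$ be the mean of this distribution, and set
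$$\mathbf w_t=\mathbf a+\rho\bar{\mathbf e}_t,\qquad
\mathbf z_t=\frac1G\Big(\big((\mathbf a+\rho\tilde{\mathbf e}_t)^\top\mathbf x_t-y_t\big)\tilde{\mathbf x}_t+\frac\lambda2\operatorname{sgn}(\mathbf w_t)\Big).$$
Update $\omega_{t+1}(\mathbf e)=\omega_t(\mathbf e)\exp(-\eta\,\mathbf e^\top\mathbf z_t)$. The output is $\mathbf u'=\frac1n\sum_t\mathbf w_t$.

**Computing $\mathbf u'$ when $|A|=k-1$.** Here $W=A$ and at most one true feature is missing, so we can try every candidate. Let $\hat{\mathbf g}$ be the average of $(\mathbf a^\top\mathbf x_t-y_t)\tilde{\mathbf x}_t$. For $j\in[d]$ and $i\in A\cup\{j\}$, estimate $V_{ij}$ by the average of $x_{ti}\tilde x_{tj}$.

For each $j\notin A$, find a positive semidefinite matrix $M_j$, indexed by $A\cup\{j\}$, whose entries are within $3\gamma$ of these estimates. This correction is in the spirit of [4]. If none is found, set $M_j=0$. Then minimize the convex function
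$$F_j(\mathbf w)=2\hat{\mathbf g}^\top(\mathbf w-\mathbf a)+(\mathbf w-\mathbf a)^\top M_j(\mathbf w-\mathbf a)+\lambda\|\mathbf w\|_1$$
to accuracy $G\rho\gamma$, over vectors supported on $A\cup\{j\}$ with $\|\mathbf w-\mathbf a\|_1\le\rho$. The output $\mathbf u'$ is the solution with the smallest value over all $j$.

**Regret bound of Algorithm 1.**

**Theorem 3.** *Let $k'\ge k$. Run Algorithm 1 from $\mathbf u=\mathbf 0$ and $r=\sqrt k$, with $\theta=1/k$ if $k\le\Lambda$ and $\theta=0$ otherwise. It runs in polynomial time, and on every instance*
$$R_T=O\left(\Big(\frac{\kappa d\log 2k}{k'-k+1}+\kappa^2\min\{k,\log 2dT\}\Big)\log 2dT\right).$$

The proof uses three lemmas. The first shows that making room for exploration loses only a constant factor in accuracy.

**Lemma 4.** *Suppose (2) holds at the start of a stage. After Step 1, we still have $A\subseteq S^*$. If $|A|<k$, then $|w_i^*|\le2r$ for all $i\notin A$, and $\|\mathbf a-\mathbf w^*\|_1\le4r$.*

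*Proof.* The first two claims follow from $|u_i-w_i^*|\le r$. Extend $W$ to a set $W'$ of size $k$ by adding the next largest entries of $\mathbf u$. Since $A\subseteq S^*$ and $|S^*|\le k$, we have $\|\mathbf u_{(W')^c}\|_1\le\|\mathbf u_{(S^*)^c}\|_1\le r$. The set $W'\setminus W$ has at most two elements, each with $|u_i|\le r$. Hence $\|\mathbf u-\mathbf a\|_1\le3r$, and the triangle inequality finishes the proof. □

The second lemma, proved in Appendix C, shows that a stage halves the error.

**Lemma 5.** *Step 3 takes a deterministic number $L(r)\ge r^{-2}$ of rounds, where*
$$L(r)=O\big(\Lambda\kappa^2(1+1/r)^2+\Lambda\kappa D(1+1/r)\big).$$
*If (2) holds at the start of the stage, then $\|\mathbf u'-\mathbf w^*\|_1\le r/2$ with conditional probability at least $1-6d^2\delta$.*

**Lemma 6.** *Suppose the input satisfies $\|\mathbf u-\mathbf w^*\|_1\le r$. Let $\mathcal R$ be the set of radii larger than $\theta$ whose stages are scheduled to start within $T$ rounds. Then*
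$$R_T=O(\Lambda)\Big(\kappa^2+\sum_{r\in\mathcal R}\big(\kappa^2+\kappa D\min\{1,r\}\big)+\mathbf 1[\theta>0]\big(k\kappa^2+k\theta\kappa D\big)\Big).$$

*Proof.* Let $\mathbf v_t=\mathbf w^*_A$ in rounds predicted by ONS, and let $\mathbf v_t$ be the prediction vector in other rounds. There are at most $k+1$ runs of ONS, and $\mathbf v_t$ is determined before round $t$. Thus
$$R_T\le\mathbf E\sum_t\mathcal E(\mathbf v_t)+O(k^2\Lambda),$$
and the last term is $O(\kappa^2\Lambda)$.

There are at most $T$ stages. By Lemmas 4 and 5, (2) holds in all of them except with probability $6d^2T\delta\le1/T$. Since $\mathcal E(\mathbf v_t)\le4$, the exceptional event contributes at most $4$. Assume from now on that (2) always holds. Once $|A|=k$, we have $\mathbf v_t=\mathbf w^*$, so only the rounds in Step 3 contribute.

Consider a stage with $r>\theta$. Projection onto the unit ball does not increase the distance to $\mathbf w^*$, so (1) and Lemma 4 give $\mathcal E(\mathbf v_t)\le\min\{4,16r^2\}$. Multiplying by $L(r)$ gives $O(\Lambda)(\kappa^2+\kappa D\min\{1,r\})$.

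In a stage with $r\le\theta$, (1) and Lemma 4 give $\mathcal E(\mathbf v_t)\le\sum_{i:|w_i^*|\le2r}w_i^{*2}$. The radii form a geometric sequence, so these stages together contribute at most
$$\sum_{i\in S^*}w_i^{*2}\sum_{r:\,|w_i^*|/2\le r\le\theta}L(r)=O(\Lambda)\sum_{i\in S^*:\,|w_i^*|\le2\theta}\big(\kappa^2+\kappa D|w_i^*|\big)=O(\Lambda)(k\kappa^2+k\theta\kappa D).\qquad\square$$

*Proof of Theorem 3.* The input is valid because $\|\mathbf w^*\|_1\le\sqrt k$. For either choice of $\theta$, we have $\sum_{r\in\mathcal R}\min\{1,r\}=O(\log2k)$. If $\theta=1/k$, then $|\mathcal R|=O(\log 2k)$. If $\theta=0$, then $L(r)\ge r^{-2}$ gives $|\mathcal R|=O(\log 2kT)=O(\Lambda)$. Lemma 6 yields the bound in both cases.

Apart from ONS, a round takes $O(dk)$ arithmetic operations. A stage also sorts $\mathbf u$ and approximately solves at most $2d$ convex programs with $O(k^2)$ variables each. □

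## 5 An algorithm with optimal dependence on the dimension

The factor $\kappa$ multiplying $D$ comes from the early stages. Indeed, if Algorithm 1 is started from a valid estimate with $r=\theta=r_0:=1/(k\kappa)$, then Lemma 6 gives
$$R_T=O\big((D+k\kappa^2)\Lambda\big).\tag{3}$$
Algorithm 2 either finds such an estimate or discards all but $\mathrm{poly}(\kappa)$ features.

---

**Algorithm 2**

Set $\mathbf v=\mathbf 0$. For $\varepsilon=1,\frac12,\frac14,\dots$, run the following phase, stopping at round $T$.

1. Predict with $\mathbf v$, and use $m$ further observations per round to see every feature $\lceil4\Lambda/\varepsilon\rceil$ times. Let $H$ be the set of $j$ for which $x_j^2>\varepsilon/k$ has empirical frequency at least $3\varepsilon$. If $|H|>k/\varepsilon^2$, predict $0$ from now on.
2. Predict $0$ while estimating $V_{ij}$ and $\mathbf E[x_jy]$ for $i,j\in H$, each from $\lceil2\Lambda k^2/\varepsilon^2\rceil$ fresh examples. If $k=1$, omit the pairs with $i\ne j$. Let $\hat Q$ be the resulting estimate of $Q(\mathbf w)=\mathbf w^\top V\mathbf w-2\mathbf w^\top\mathbf E[\mathbf xy]$.
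3. Let $\mathcal N$ be the set of $k$-sparse vectors in the unit ball that are supported on $H$ and have entries in $(\varepsilon/k)\mathbb Z$. Let $\mathbf v$ minimize $\hat Q$ over the $(k-1)$-sparse members of $\mathcal N$.
4. If $\hat Q(\mathbf v)>\min_{\mathcal N}\hat Q+31\varepsilon$, switch permanently to the algorithm of Theorem 3 on the features $H$, with budget $\min\{k',|H|\}$.
5. Otherwise, if $\varepsilon\le r_0^2/(400\kappa)$, let $\mathbf u$ minimize $\hat Q(\mathbf w)+\frac{r_0}{2\kappa}\|\mathbf w\|_1$ over $\mathcal N$, and switch permanently to Algorithm 1 with input $\mathbf u$ and $r=\theta=r_0$.

---

**Theorem 7.** *Let $k'\ge k$. Algorithm 2 runs in $\mathrm{poly}(d,T)+(2\kappa)^{O(k)}$ time, and on every instance*
$$R_T=O\left(\Big(\frac{d\log2\kappa}{k'-k+1}+k^{16}\kappa^{18}\Big)\log 2dT\right).$$

We have not optimized the second term. Together with Theorem 2, this shows that the minimax regret is $\tilde\Theta(D)$ whenever $\kappa\ge2k^2$, $d\ge5k'$, $D\ge k^{16}\kappa^{18}$ and $T\ge k^2D$. Theorem 1 shows that no polynomial-time algorithm has such a guarantee unless $\mathbf{NP}=\mathbf{RP}$.

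The key to the proof is that screening loses no factor of $k$ or $\kappa$ in the excess loss.

**Lemma 8.** *With conditional probability at least $1-2d\delta$, Step 1 gives $|H|\le k/\varepsilon^2$, and there is $\mathbf w^\circ\in\mathcal N$, supported on $S^*\cap H$, with $\|\mathbf w^\circ\|_1\le\|\mathbf w^*\|_1$ and $\mathcal E(\mathbf w^\circ)\le25\varepsilon$.*

*Proof.* Let $I_j=\mathbf 1[x_j^2>\varepsilon/k]$ and $\pi_j=\mathbf E I_j$. By Lemma 10(ii) in Appendix B, with the stated probability, $\pi_j\ge\varepsilon$ for all $j\in H$ and $\pi_j\le7\varepsilon$ for all $j\notin H$. Each $j\in H$ then has $V_{jj}\ge\varepsilon^2/k$, so $\operatorname{tr}V\le1$ gives the bound on $|H|$.

Split $\sum_{j\notin H}w_j^*x_j$ according to the value of $I_j$. The terms with $I_j=0$ sum to at most $\|\mathbf w^*\|_1\sqrt{\varepsilon/k}\le\sqrt\varepsilon$ in absolute value. For the other terms, Cauchy–Schwarz gives
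$$\mathbf E\Big(\sum_{j\notin H}w_j^*I_jx_j\Big)^2\le\mathbf E\Big[\|\mathbf x\|^2\sum_{j\notin H}w_j^{*2}I_j\Big]\le7\varepsilon.$$
Hence $\mathcal E(\mathbf w_H^*)\le2\varepsilon+14\varepsilon=16\varepsilon$. Obtain $\mathbf w^\circ$ by rounding the entries of $\mathbf w_H^*$ toward zero. Then $\|\mathbf w^\circ-\mathbf w_H^*\|\le\sqrt\varepsilon$, so $\sqrt{\mathcal E(\mathbf w^\circ)}\le5\sqrt\varepsilon$. □

*Proof of Theorem 7.* By Hoeffding's inequality, each estimate in Step 2 has error at most $\varepsilon/k$ except with probability $2\delta$. These bounds and Lemma 8 hold in all phases except with probability $6d^2T\delta\le1/T$. That event contributes at most $4$ to the regret, so assume that they hold.

Members of $\mathcal N$ have $\ell_1$ norm at most $\sqrt k$, and $Q=\mathcal E+Q(\mathbf w^*)$. Therefore
$$|\hat Q(\mathbf w)-Q(\mathbf w^*)-\mathcal E(\mathbf w)|\le3\varepsilon\qquad(\mathbf w\in\mathcal N).\tag{4}$$
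In particular, $\hat Q(\mathbf w^\circ)\le Q(\mathbf w^*)+28\varepsilon\le\min_{\mathcal N}\hat Q+31\varepsilon$. Every phase has $\varepsilon\ge1/(800k^2\kappa^3)$, so there are $O(\log2\kappa)$ phases.

*Cost of the phases.* If the test in Step 4 fails, then $\hat Q(\mathbf v)\le\hat Q(\mathbf w^\circ)+31\varepsilon$, and (4) gives $\mathcal E(\mathbf v)\le62\varepsilon$. Also $\mathcal E(\mathbf 0)\le1$. Thus the phase with parameter $\varepsilon$ starts with $\mathcal E(\mathbf v)\le124\varepsilon$. Its Step 1 lasts $O(D\Lambda/\varepsilon)$ rounds and costs $O(D\Lambda)$. Its Step 2 lasts $O(|H|^2\Lambda k^2/\varepsilon^2)=O(\Lambda k^4/\varepsilon^6)$ rounds. The total over all phases is $O((D\log2\kappa+k^{16}\kappa^{18})\Lambda)$.

*Switching in Step 4.* If $S^*\not\subseteq H$, then $\mathbf w^\circ$ is $(k-1)$-sparse, so $\hat Q(\mathbf v)\le\hat Q(\mathbf w^\circ)$ and the test fails. A switch therefore implies $S^*\subseteq H$. It also implies $|H|\ge k$, since some member of $\mathcal N$ is not $(k-1)$-sparse. The restriction to $H$ is an instance with the same $\kappa$. By Theorem 3, the remaining regret is $O((\kappa|H|\log2k+k\kappa^2)\Lambda)$. This is within the claimed bound because $|H|=O(k^5\kappa^6)$.

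*Switching in Step 5.* Put $\lambda=r_0/(2\kappa)$. Comparing $\mathbf u$ with $\mathbf w^\circ$ and using (4) gives
$$\mathcal E(\mathbf u)+\lambda\|\mathbf u\|_1\le\lambda\|\mathbf w^*\|_1+31\varepsilon.$$
By Lemma 11 in Appendix B, $\|\mathbf u-\mathbf w^*\|_1\le r_0/2+186\kappa\varepsilon/r_0\le r_0$. The remaining regret is bounded by (3).

Finally, $|\mathcal N|\le(1+2k|H|/\varepsilon)^k=(2\kappa)^{O(k)}$, which gives the running time. □

# Appendix

## A Proofs of Theorems 1 and 2

Both proofs use noiseless instances, on which the regret equals the expected total loss. Each instance has a *hidden feature* $j^*$, drawn uniformly from a set of *candidates*. All other candidates are identically zero. The hidden feature can be nonzero only in *rare* rounds, which occur independently with probability $p$.

The *null run* of an algorithm uses the same random draws, labels and internal randomness as the real run, but replaces $x_{j^*}$ by zero. In both constructions, the null run is independent of $j^*$. Let $S_t$ be the set it chooses in round $t$, and let $U_t$ be the set of candidates it observed in rare rounds before round $t$. By induction on $t$,
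$$j^*\notin U_t\ \Longrightarrow\ \text{the real run has the same history before round $t$ and also chooses } S_t.\tag{5}$$

### A.1 Proof of Theorem 1

We use the following consequence of [5], in the form stated in [6] and [9, Theorem 8]. The matrix is made square by repeating rows and adding zero columns. A set of columns *covers* a row if one of them has a $1$ in that row.

**Theorem 9** ([5]). *For every constant $c\ge1$, given $M\in\{0,1\}^{n\times n}$ and $1\le h\le n$, it is NP-hard to distinguish the following cases.*

- *Yes: $M\mathbf z=\mathbf 1$ for some $\mathbf z\in\{0,1\}^n$ with at most $h$ ones.*
- *No: no set of at most $2ch$ columns covers all rows.*

Let $n$ be large, and set
$$k=h+1,\quad k'=ck\le2ch,\quad d=n^\beta,\quad\kappa=n^\alpha,\quad p=\frac{64n^4}{\kappa}\le\frac12,\quad T=\Big\lfloor\frac{d-n}{4pk'}\Big\rfloor.$$
Then $T\le\kappa d$ and $T=\Omega(\kappa d/n^5)$. The first $n$ features correspond to the columns of $M$, and the other $d-n$ are the candidates.

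**The instances.** In the Yes case, let $\mathbf w^*=(\mathbf z+\mathbf e_{j^*})/(2n)$, and generate examples as follows.

- With probability $1-p$, draw a uniform row $M_i$ and a uniform sign $s$. Set $\mathbf x=sM_i/n$ and $y=s/(2n^2)$.
- With probability $p$, draw a uniform $l\in[n]$. Set $\mathbf x=(\mathbf e_l-z_l\mathbf e_{j^*})/2$ and $y=0$.

In both cases $y=\mathbf w^{*\top}\mathbf x$, and the norm bounds and Assumptions (1) and (2) hold.

To verify (b), take any $\Delta\in\mathbb R^d$. Put $\tau=\Delta_{j^*}$ and $\mathbf f=\Delta_{[n]}-\tau\mathbf z$, and define $\zeta\ge0$ by
$$p\zeta^2=\Delta^\top V\Delta=\frac{1-p}{n^3}\sum_{i=1}^n(M_i^\top\mathbf f+\tau)^2+\frac p{4n}\|\mathbf f\|^2.$$
The second term gives $\|\mathbf f\|_1\le2n\zeta$. Since $1-p\ge p$, the first term gives $|M_i^\top\mathbf f+\tau|\le n\zeta$ for some $i$, and hence $|\tau|\le3n\zeta$. Thus
$$\|\Delta_{S^*}\|_1\le\|\mathbf f\|_1+(n+1)|\tau|\le8n^2\zeta.$$
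Squaring gives $\|\Delta_{S^*}\|_1^2\le\kappa\Delta^\top V\Delta$, as required.

**The reduction.** We may assume that the algorithm respects its time and observation limits on all inputs, since we can enforce them. In the null run, a rare example is $(\mathbf e_l/2,0)$. The null run can therefore be simulated from $M$ and $h$ alone in $\mathrm{poly}(n)$ time, with negligible sampling error. Simulate it, and accept if some $S_t\cap[n]$ covers all rows. In the No case, this procedure never accepts.

Suppose that it accepts some Yes input with probability less than $1/2$. For every $t\le T$,
$$\mathrm{Prob}[j^*\in U_t]\le\frac{Tpk'}{d-n}\le\frac14.$$
By (5), with probability at least $1/4$ the real run leaves a row uncovered in round $t$. That row is then drawn with probability at least $1/(2n)$. When it is, the learner sees only zeros, so its prediction is independent of $s$ and its expected loss is at least $1/(4n^4)$. Summing over rounds and averaging over $j^*$, some instance has
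$$R_T\ge\frac{T}{32n^5}=\Omega(\kappa d/n^{10}).$$

If such instances existed for only finitely many $n$, the procedure would accept all large Yes inputs with probability at least $1/2$. This would give $\mathbf{NP}=\mathbf{RP}$, so the first claim follows.

For the second claim, choose $\alpha\ge(C+11)/\epsilon$ and $\beta\ge\alpha C/\epsilon$. Then $d^{1-\epsilon}\kappa^C\le d\le d\kappa^{1-\epsilon}\le\kappa d/n^{C+11}$. Also $(k\Lambda)^C=O(n^C\log^Cn)$. The proposed guarantee would be $o(\kappa d/n^{10})$, contradicting the first claim. □

### A.2 Proof of Theorem 2

The candidates are the $N=d-k+1$ features outside $[k-1]$. Since $d\ge5k'$, we have $N\ge4k'$ and $N\ge4d/5$. Let $p=1/k^2$, and let $s$ be a fresh uniform sign in each round. For each $i<k$, set $\mathbf x=s\mathbf e_i$ with probability $1/k$. Set $\mathbf x=s\mathbf e_{j^*}$ with probability $p$, and $\mathbf x=\mathbf 0$ otherwise.

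Take $w_i^*=1/\sqrt{2k}$ for $i<k$, $w_{j^*}^*=1/\sqrt2$, all other weights zero, and $y=\mathbf w^{*\top}\mathbf x$. The matrix $V$ is diagonal and $\sum_{i\in S^*}1/V_{ii}\le2k^2$. By Cauchy–Schwarz, (b) holds with $\kappa=2k^2$.

Because of the random sign, each unobserved member of $S^*$ adds at least $p/2$ to the expected loss of a round. If $S_t$ contains $c_t$ candidates, it omits at least $(c_t-m)_+$ members of $[k-1]$. Moreover, $1+(c_t-m)_+\ge\max\{1,c_t/m\}$.

Given a null run with $|U_t|\le N/2$, the event $j^*\notin U_t\cup S_t$ has probability at least $1/4$. By (5), the regret averaged over $j^*$ is at least
$$\frac p8\sum_{t=1}^T\mathbf E\big[\mathbf 1[|U_t|\le N/2]\max\{1,c_t/m\}\big].\tag{6}$$

Let $\pi=\mathrm{Prob}[|U_{T+1}|>N/2]$. Using the first entry of the maximum, (6) is at least $(1-\pi)pT/8$.

In round $t$, the conditional expected increase of $|U_t|$ is at most $pc_t$. Summing these increases until $|U_t|$ first exceeds $N/2$ gives
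$$p\sum_t\mathbf E\big[\mathbf 1[|U_t|\le N/2]\,c_t\big]\ge\pi N/2.$$
So (6) is also at least $\pi N/(16m)$. One of $\pi$ and $1-\pi$ is at least $1/2$, and hence (6) is at least $\min\{N/(32m),\,pT/16\}\ge\frac1{40}\min\{D,T/k^2\}$. □

## B Preliminary lemmas

Both lemmas are standard. The second also appears within the proof of [9, Lemma 14].

**Lemma 10.** *(i) Let $\eta>0$, and let $Z_1,\dots,Z_n$ be adapted variables with $\eta|Z_t|\le1$, conditional means $\mu_t$, and conditional second moments at most $\nu$. With probability at least $1-\delta$,*
$$\frac1n\sum_t(Z_t-\mu_t)\le\eta\nu+\frac{\Lambda}{\eta n}.$$
*(ii) Let $\hat\mu$ be the average of at least $4\Lambda/\gamma$ i.i.d. variables in $[0,1]$ with mean $\mu$. With probability at least $1-2\delta$, both $\hat\mu\le2\mu+\gamma$ and $\mu\le2\hat\mu+\gamma$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf E[e^{\eta Z_t}\mid\text{past}]\le\exp(\eta\mu_t+\eta^2\nu).\tag{7}$$
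Thus $\exp\sum_t(\eta Z_t-\eta\mu_t-\eta^2\nu)$ has mean at most one, and Markov's inequality gives (i). For (ii), take $\nu=\mu$. Apply (i) to the variables with $\eta=1$, and to their negatives with $\eta=1/2$. □

**Lemma 11.** *Let $\lambda>0$ and $\tau\ge0$. If $\mathcal E(\mathbf w)+\lambda\|\mathbf w\|_1\le\lambda\|\mathbf w^*\|_1+\tau$, then $\|\mathbf w-\mathbf w^*\|_1\le\kappa\lambda+3\tau/\lambda$.*

*Proof.* Let $s_1$ and $s_2$ be the $\ell_1$ norms of $\mathbf w-\mathbf w^*$ on and off $S^*$. The hypothesis implies $\mathcal E(\mathbf w)+\lambda s_2\le\lambda s_1+\tau$. If $s_2>2s_1$, then $s_1+s_2\le3(s_2-s_1)\le3\tau/\lambda$. Otherwise (b) applies, and
$$\lambda(s_1+s_2)\le2\lambda s_1-s_1^2/\kappa+\tau\le\kappa\lambda^2+\tau.\qquad\square$$

## C Proof of Lemma 5

The number of rounds is
$$L(r)=\lceil D\rceil\lceil4\Lambda/\gamma\rceil+n=O\big(\Lambda(\gamma^{-2}+D\gamma^{-1})\big),$$
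where $1/\gamma=2^{15}\kappa(1+1/\rho)$. Also $L(r)\ge\gamma^{-2}\ge r^{-2}$. This proves the first claim.

Now assume (2). By Lemma 4, $\|\mathbf a-\mathbf w^*\|_1\le\rho$. Every $\mathbf w$ with $\|\mathbf w-\mathbf a\|_1\le\rho$ therefore satisfies $|\mathbf w^\top\mathbf x-y|\le G$. It suffices to show that
$$F(\mathbf u')-F(\mathbf w^*)\le16G\rho\gamma=\frac{\rho^2}{1024\kappa},\tag{8}$$
because Lemma 11 then gives $\|\mathbf u'-\mathbf w^*\|_1\le\rho/16+3\rho/64<r/2$.

**The sampling probabilities.** By Lemma 10(ii), except with probability $2d\delta$, every $j$ satisfies
$$\max\{\gamma,V_{jj}/2\}\le b_j\le2V_{jj}+2\gamma.$$
Condition on such an outcome. Then $\sum_jb_j\le2+2\gamma d\le2mB$, so $q_j\ge\min\{1,b_j/(2B)\}$. Consequently,
$$|\tilde x_j|\le2B/\gamma,\qquad\mathbf E[\tilde x_j^2]=V_{jj}/q_j\le4B.\tag{9}$$
With $\nu=10B$, our parameters satisfy $\eta\nu=\gamma$ and $\Lambda\le n\eta\gamma$. The deviation in Lemma 10(i) is thus at most $2\gamma$.

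**The case $|A|\le k-2$.** Given the past, $\tilde{\mathbf e}_t$, $J$ and the example are independent. The conditional mean $\boldsymbol\mu_t$ of $\mathbf z_t$ therefore satisfies
$$2G\boldsymbol\mu_t=2V(\mathbf w_t-\mathbf w^*)+\lambda\operatorname{sgn}(\mathbf w_t),$$
which is a subgradient of $F$ at $\mathbf w_t$.

We have $|z_{tj}|\le|\tilde x_{tj}|+1$. By (9), $\eta|z_{tj}|\le1$, and the conditional second moment of $z_{tj}$ is at most $8B+2\le\nu$. By convexity, the same two bounds hold for $\mathbf e^{*\top}\mathbf z_t$, where $\mathbf e^*=(\mathbf w^*-\mathbf a)/\rho$ lies in the unit $\ell_1$ ball.

Let $\Phi_t=\sum_{\mathbf e}\omega_t(\mathbf e)$. Applying $e^x\le1+x+x^2$ to each term gives
$$\mathbf E[\Phi_{t+1}/\Phi_t\mid\text{past}]\le1-\eta\bar{\mathbf e}_t^\top\boldsymbol\mu_t+\eta\gamma\le\exp(-\eta\bar{\mathbf e}_t^\top\boldsymbol\mu_t+\eta\gamma).$$
By Markov's inequality for the resulting supermartingale, except with probability $\delta$,
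$$\ln\frac{\Phi_{n+1}}{\Phi_1}\le-\eta\sum_t\bar{\mathbf e}_t^\top\boldsymbol\mu_t+n\eta\gamma+\Lambda.$$

In the other direction, $\Phi_{n+1}$ is at least its largest term, and $\mathbf e^*$ is a convex combination of the vectors $\pm\mathbf e_j$. Together with Lemma 10(i), this shows that, except with probability $\delta$,
$$\ln\frac{\Phi_{n+1}}{\Phi_1}\ge-\eta\sum_t\mathbf e^{*\top}\mathbf z_t-\ln2d\ge-\eta\sum_t\mathbf e^{*\top}\boldsymbol\mu_t-2n\eta\gamma-\Lambda.$$

Combining the two bounds gives $\frac1n\sum_t(\bar{\mathbf e}_t-\mathbf e^*)^\top\boldsymbol\mu_t\le5\gamma$. Since $F$ is convex and $\mathbf w_t-\mathbf w^*=\rho(\bar{\mathbf e}_t-\mathbf e^*)$, we obtain $F(\mathbf u')-F(\mathbf w^*)\le10G\rho\gamma$. This implies (8).

**The case $|A|=k-1$.** The variables $(\mathbf a^\top\mathbf x-y)\tilde x_j/G$ and $x_i\tilde x_j$ are at most $|\tilde x_j|$ in absolute value. Apply Lemma 10(i) to each of them and to its negative. Except with probability $2d(k+1)\delta$, we have $\|\hat{\mathbf g}-V(\mathbf a-\mathbf w^*)\|_\infty\le2G\gamma$, and every estimated entry of $V$ has error at most $2\gamma$.

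Each true block of $V$ then satisfies the entrywise constraints on $M_j$ with slack $\gamma$. Hence the ellipsoid method finds a suitable $M_j$ in polynomial time, and its entries are within $5\gamma$ of the true ones. Expanding $\mathcal E$ around $\mathbf a$ and using $\rho\le G/2$, we see that every $\mathbf w$ feasible for $F_j$ satisfies
$$|F_j(\mathbf w)-F(\mathbf w)+\mathcal E(\mathbf a)|\le4G\gamma\rho+5\gamma\rho^2\le6.5\,G\rho\gamma.$$

Since $A\subseteq S^*$ and $|A|=k-1$, the vector $\mathbf w^*$ is feasible for some $j$. Applying the last bound at $\mathbf u'$ and at $\mathbf w^*$, and adding the optimization error, gives $F(\mathbf u')-F(\mathbf w^*)\le14G\rho\gamma$. This implies (8).

In both cases, the total failure probability is at most $2d\delta+2d(k+1)\delta\le6d^2\delta$. □
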